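# Sharp Bounds for Active Target Defense with Limited Information on a Fast Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the planar game in which a Defender of speed $\beta>1$ protects a Target of speed $\alpha<1$ from an Attacker of speed $1$, with simple motion and point capture. The known solution assumes that the Target and the Attacker know where the Defender is. We study how far this assumption can be weakened. Let $\theta=\arcsin(1/\beta)$.

Suppose that the Attacker receives one of finitely many messages about the launch point, and measures the Defender's bearing exactly and its range up to any fixed positive error. Then it cannot guarantee less than $\sec\theta$ times the optimal miss distance for all launch points. If $\beta\ge1+\alpha$, this factor is attained by constant-bearing guidance, which uses the Target's velocity and ignores the Defender. For these speeds, any factor strictly between $1$ and $\sec\theta$, required down to miss distance $\rho$, takes $\Theta(\log(1/\rho))$ messages as $\rho\to0$.

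The Target is in a different position. With $m$ messages, its critical speed grows by the factor $\sec(\theta/m)$ in the worst case over $\alpha$.

## I. Introduction

Many pursuit-evasion games with simple motion are solved by means of Apollonius circles [2]. A faster pursuer that holds a constant bearing keeps the evader inside such a circle [3]. Position feedback achieves this up to an arbitrarily small margin [4].

Garcia, Casbeer, and Pachter [1] applied this geometry to a Target aircraft, an Attacker missile, and a faster Defender missile launched by a wingman. They found the critical speed ratio for survival, and obtained the optimal miss distance from a sixth-order equation. The equal-speed game is treated in [5], [6], also under perfect information. Reference [6] shows that pure pursuit can lose an engagement that the optimal Attacker wins.

Other work restricts what the agents know. In [7], [8] the Attacker ignores the Defender and follows a known guidance law, and [7] compares one-way and two-way cooperation. Limited sensing around a fixed target is studied in [9]. To our knowledge, no earlier work bounds the loss, relative to [1], of *every* guidance law that lacks the Defender's exact position.

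In this paper we prove such bounds. We compare each law with the full-information optimum and count the messages it needs, an idea taken from online algorithms with advice [10].

For the Attacker, our lower bound holds for all speeds $\alpha<1<\beta$ and all launch bearings. Constant-bearing guidance matches it whenever the wingman is not behind the Attacker, and for all bearings if $\beta\ge1+\alpha$. In these cases an accurate but imperfect range sensor gives the same worst-case factor as no sensor. For the Target, a single bit from the wingman brings the factor below $\sqrt2$, although without that bit it is unbounded as $\beta\to1$.

Section II states the game, and Section III develops its geometry. Section IV treats the Target and Section V the Attacker. Examples and conclusions follow in Sections VI and VII.

## II. Differential Game

The Attacker, Target, and Defender have positions $A(t),T(t),D(t)\in\mathbb R^2$ and measurable velocities $u,v,w$, where
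$$|u|\le1,\qquad |v|\le\alpha,\qquad |w|\le\beta,\qquad 0<\alpha<1<\beta .$$
All strategies that we construct use full speed, so the theorems also hold with the constant speeds of [1]. The initial positions are $A=0$, $T\ne0$, and $D\ne0$. Put
$$R=|T|,\quad r=|D|,\quad \ell=T/R,\quad n=-D/r,\quad \theta=\arcsin(1/\beta).$$

The game ends at capture, $A(t)=T(t)$, or at interception, $A(t)=D(t)$. The miss distance $J$ is $|T(t)-A(t)|$ at that time, and $J=\infty$ if the game never ends. The Target *survives* if $J>0$.

Let $K=\{X:\beta|X|\le|X-D|\}$ be the Apollonius disc. Our benchmarks are the critical speed ratio and the optimal miss distance of [1]:
$$\bar\alpha(D)=\frac{|T-D|-\beta R}{r},$$
$$J^*(D)=\begin{cases}\displaystyle\min_{X\in\partial K}\big(\alpha|X|+|T-X|\big),&T\notin K,\\[2mm] \displaystyle\max\Big\{0,\ \max_{X\in\partial K}\big(\alpha|X|-|T-X|\big)\Big\},&T\in K.\end{cases}$$
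We use only these formulas from [1].

The speeds and the points $A,T$ are known to all. An agent with *$m$ messages* receives at launch a number $j(D)\in\{1,\dots,m\}$. The function $j$ is arbitrary and is designed together with the agent's guidance law. Thus $m=1$ means no message.

## III. Geometric Solution

Let $k$ be a unit vector, let $|y|<S$, and let $y_\perp$ be the component of $y$ orthogonal to $k$. Define
$$\Pi_k^S(y)=y_\perp+\sqrt{S^2-|y_\perp|^2}\;k .$$
This is the only vector of length $S$ that exceeds $y$ by a positive multiple of $k$. It is the classical constant-bearing response [3] of a pursuer of speed $S$, with line of sight $k$, to the evader's current velocity $y$. The closing speed lies between $S-|y|$ and $S+|y|$.

If $|y|,|y'|\le\sigma<S$, then
$$S^2-\Pi_k^S(y)\cdot\Pi_k^S(y')\le\sigma^2-y\cdot y'. \tag{1}$$
Indeed, $S^2-|y_\perp|^2\ge(S^2-\sigma^2)+(y\cdot k)^2$, and likewise for $y'$. By the Cauchy–Schwarz inequality, the product of the two square roots is at least $S^2-\sigma^2+(y\cdot k)(y'\cdot k)$.

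Next define
$$F(P)=\beta|P|+\alpha r-|P-D|,\qquad \Omega=\{P:F(P)\le0\}\subset K .$$
We have $F(0)<0$, and $F$ increases at rate at least $\beta-1$ along every ray from $0$. Hence each such ray meets $\partial\Omega$ once, and $\partial\Omega$ is smooth. Scaling $D$ scales $\Omega$ by the same factor. Propositions 1 and 2 also hold for $\alpha=0$.

**Proposition 1.** *Let $P\in\partial\Omega$ and let $e$ be the outward unit normal at $P$. Put $k=P/|P|$, $\nu=|P|/r$, and $\mu=\alpha+\beta\nu$. The angle between $e$ and $k$ is at most $\theta$. There are unit vectors $a,d$ and a number $\kappa>0$ such that*
$$\mu a=e+\nu d,\qquad a-\alpha e=\kappa P,\qquad \beta d-a=\kappa rn. \tag{2}$$
*In particular, $a=\Pi_k^1(\alpha e)$, $\beta d=\Pi_n^\beta(a)$, and $e\cdot P+\nu\,d\cdot D=0$.*

*Proof.* Let $x=|P|$, $s=|P-D|=\beta x+\alpha r$, and $g=(P-D)/s$, so that $sg=xk+rn$. The gradient $\nabla F(P)=\beta k-g$ lies on the unit circle centered at $\beta k$. This gives the bound on the angle.

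Put $Q=\beta r+\alpha x-\alpha\beta s$. The law of cosines yields
$$\begin{aligned}
|\beta k-g|^2&=\frac{\beta r^2-(\beta s-x)(s-\beta x)}{sx}=\frac{rQ}{sx},\\
|g-\alpha n|^2&=\frac{\alpha x^2-(\alpha s-r)(s-\alpha r)}{sr}=\frac{xQ}{sr},\\
|\beta k-\alpha n|^2&=\frac{(\beta x+\alpha r)(\alpha x+\beta r)-\alpha\beta s^2}{xr}=\frac{sQ}{xr}.
\end{aligned}$$
The first line shows that $Q>0$. With $\kappa^2=Q/(rsx)$, the vectors
$$e=\frac{\beta k-g}{\kappa r},\qquad d=\frac{g-\alpha n}{\kappa x},\qquad a=\frac{\beta k-\alpha n}{\kappa s}$$
have unit length and satisfy $sa=re+xd$. Substituting $sg=xk+rn$ gives $a-\alpha e=Qk/(\kappa rs)$ and $\beta d-a=Qn/(\kappa xs)$. This proves (2). Finally,
$$\kappa(e\cdot P+\nu\,d\cdot D)=(e+\nu d)\cdot a-\alpha-\beta\nu=0.\qquad\square$$

For a given $P\in\partial\Omega$, consider
$$L(t)=e\cdot(T(t)-A(t))+\nu\,d\cdot(D(t)-A(t)).$$
By Proposition 1, $L(0)=e\cdot(T-P)$ and
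$$\dot L=(e\cdot v-\alpha)+\mu(1-a\cdot u)-\nu(\beta-d\cdot w). \tag{3}$$

**Proposition 2.** *Let the Defender use $w=\Pi_n^\beta(u)$. It meets the Attacker by time $r/(\beta-1)$. Up to the meeting, for every $P\in\partial\Omega$ and every Target path of any speed,*
$$e\cdot(T(t)-A(t))\ge e\cdot(T-P)+\int_0^t\big[e\cdot v-\alpha+\lambda(1-a\cdot u)\big]\,dt', \tag{4}$$
*where $\lambda=\mu-\nu/\beta>0$. Moreover, the Attacker stays in $K$.*

*Proof.* The vector $A(t)-D(t)$ is a nonnegative multiple of $n$, and its length decreases at rate at least $\beta-1$. Since $d\cdot n>0$, the left side of (4) is at least $L(t)$. By (1), $\beta(\beta-d\cdot w)\le1-a\cdot u$. Integrating (3) gives (4).

For the last claim take $\alpha=0$, so that $\Omega=K$, and take $T(t)\equiv P$. Then (4) places $A(t)$ in every supporting half-plane of $K$. $\square$

**Proposition 3.** *We have $J^*=\operatorname{dist}(T,\Omega)$, and $J^*\ge e\cdot(T-P)$ for every $P\in\partial\Omega$.*

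*Proof.* Apply (4) with $T(t)\equiv P$ to an Attacker flying straight to $X\in\partial K$. The meeting occurs at $X$, so $e\cdot(X-P)\le\alpha|X|$.

If $T\notin K$, this gives $\alpha|X|+|T-X|\ge e\cdot(T-P)$ for all $X\in\partial K$. If $T\in K$, choose $X=T+he\in\partial K$ with $h\ge0$, and obtain $\alpha|X|-h\ge e\cdot(T-P)$. This proves the second claim. Applying it to a nearest point of $\Omega$, when $T\notin\Omega$, gives $J^*\ge\operatorname{dist}(T,\Omega)$.

For $P\in\Omega$ and $X\in\partial K$, Ptolemy's inequality gives
$$|X|\,|P-D|\le r|X-P|+\beta|X|\,|P| .$$
Hence $|X-P|\ge\alpha|X|$, and so $\alpha|X|-|T-X|\le|T-P|$. This proves $J^*\le\operatorname{dist}(T,\Omega)$ for $T\in K$.

For $T\notin K$, write $T=P+\sigma e$, where $P$ is a nearest point of $\Omega$. By (2), the point $I=a/\kappa=P+(\alpha/\kappa)e$ lies on $\partial K$. Since $K$ is convex, $\sigma>\alpha/\kappa$. Thus $J^*\le\alpha|I|+|T-I|=\sigma$. $\square$

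**Proposition 4.** *Let $P'\in\Omega\setminus\{0\}$, put $k=P'/|P'|$, and suppose that*
$$k\cdot n\le\frac{\alpha^2+\beta^2-1}{2\alpha\beta}. \tag{5}$$
*An Attacker using $u=\Pi_k^1(v)$ reaches the moving point $P'+T(t)-T$ in finite time and cannot be intercepted earlier. Condition (5) holds if $k\cdot n\le0$, and it holds for all $k$ if $\beta\ge1+\alpha$.*

*Proof.* Let $P=xk\in\partial\Omega$, so that $x\ge|P'|$. The inequality $\alpha\mu\le1$ is equivalent to $x\le x^*:=r(1-\alpha^2)/(\alpha\beta)$. This is equivalent to $F(x^*k)\ge0$, that is, to $|x^*k+rn|\le r/\alpha$. Squaring gives (5).

Let $P(t)=P+T(t)-T$. Then $P(t)-A(t)=x(t)k$, where $x(t)$ decreases at rate at least $1-\alpha$. Form $L$ with $P(t)$ in place of $T(t)$, so that $L(0)=0$. By (1), $1-a\cdot u\le\alpha(\alpha-e\cdot v)$. Hence (3) gives
$$\dot L\le(\alpha\mu-1)(\alpha-e\cdot v)\le0 .$$
At an interception $L=x(t)\,e\cdot k$, so $x(t)\le0$. The point in the statement is reached when $x(t)=x-|P'|\ge0$.

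Finally, the right side of (5) is positive, and it is at least $1$ when $\beta-\alpha\ge1$. $\square$

## IV. Critical Speed Ratio with Limited Communication

In this section the Target has $m$ messages and does not see the Defender. It may react to the Attacker's path with any positive delay, however small. The other two agents have full information.

A plan for the Target and Defender has *level* $b$ if the Target survives against every Attacker path whenever $\bar\alpha(D)<b$. Let $b_m(\alpha)$ be the supremum of the attainable levels. The full-information criterion of [1] corresponds to level $\alpha$.

**Theorem 1.** *For all $\beta>1$ and $m\ge1$,*
$$b_m(\alpha)\ge\alpha\cos(\theta/m),\qquad \lim_{\alpha\to0}\frac{b_m(\alpha)}{\alpha}=\cos(\theta/m).$$
*If $\beta\ge1+\alpha$, then flying straight away from the Attacker's initial position is optimal for $m=1$, and*
$$b_1(\alpha)=\alpha\sqrt{\frac{\beta^2-1}{\beta^2-\alpha}} . \tag{6}$$

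*Proof.* Normalize $R=1$.

*The plan.* Let $b=\alpha\cos(\theta/m)$ and $\bar\alpha(D)<b$. Apply Section III with $b$ in place of $\alpha$. Then $T\notin\Omega$, so $\partial\Omega$ contains a point $P=x\ell$ with $0<x<1$. Its normal $e$ is within angle $\theta$ of $\ell$.

Divide this arc of directions into $m$ equal parts. The message names a part containing $e$, and the Target flies at speed $\alpha$ along the middle direction of that part. Then $e\cdot v\ge b$. If the Defender holds a constant bearing, (4) gives $|T(t)-A(t)|\ge(1-x)\,e\cdot\ell>0$ until interception.

*A necessary condition.* Fix any plan and let the Attacker use $u=\Pi_\ell^1(v)$. Because of the Target's delay, each message $j$ determines both paths step by step. They meet at a point $X_j$ at a time $t_j\le\xi:=1/(1-\alpha)$.

Apply (1) to the velocities at two times and integrate over $[0,t_j]^2$. This gives $t_j^2-|X_j|^2\le\alpha^2t_j^2-|X_j-\ell|^2$, that is,
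$$(1-\alpha^2)t_j^2\le2\,\ell\cdot X_j-1. \tag{7}$$
Survival requires an interception before $t_j$. Since $\beta>1$, it requires
$$|X_j-D|<\beta t_j,\qquad j=j(D). \tag{8}$$

*The limit.* Suppose that level $h'\alpha$ is attained along a sequence $\alpha\to0$, and let $0<h<h'$. Write $X_j=\ell+\alpha y_j$, where $|y_j|\le\xi$. Along a subsequence, $y_j\to y_j^*$ for all $j$, with $|y_j^*|\le1$.

For a unit vector $g$, put $N=|\beta\ell-g|=|\ell-\beta g|$ and $D=\ell-(\beta+hN\alpha)g$. Then $\bar\alpha(D)=h\alpha+O(\alpha^2)$, so (8) holds for small $\alpha$. By (7) and (8),
$$\beta+hN\alpha+\alpha\,g\cdot y_j\le|X_j-D|\le\beta(1+\alpha\,\ell\cdot y_j)+O(\alpha^2).$$
Hence $\max_j e\cdot y_j^*\ge h$ for $e=(\beta\ell-g)/N$.

As $g$ varies, these directions fill an arc of length $2\theta$. Each $y_j^*$ serves an arc of length at most $2\arccos h$. Therefore $h\le\cos(\theta/m)$, which proves the limit.

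*Formula (6).* Let $b$ be the right side of (6), and let $X_0=\xi\ell$. If $X_0\in K$, then Stewart's identity and the Cauchy–Schwarz inequality give
$$\begin{aligned}|T-D|^2&=\alpha r^2+(1-\alpha)|X_0-D|^2-\alpha(1-\alpha)\xi^2\\&\ge\alpha r^2+\frac{\beta^2-\alpha}{1-\alpha}\ \ge\ (br+\beta)^2 .\end{aligned} \tag{9}$$
The last step uses $b^2/\alpha+\beta^2(1-\alpha)/(\beta^2-\alpha)=1$.

So $\bar\alpha(D)<b$ implies $X_0\notin K$. A Target flying along $\ell$ can be caught only at or beyond $X_0$, and thus only outside $K$. It survives by Proposition 2.

Equality holds in (9) when $|X_0-D|=\beta\xi$ and $r^2=\xi^2(\beta^2-1)(\beta^2-\alpha)/\beta^2$. Here $r/\xi\in(\beta-1,\beta+1)$, so there are two such points $D_\pm$, symmetric about the line $AT$. They satisfy
$$\bar\alpha(D_\pm)=b,\qquad \ell\cdot D_\pm=p:=-\tfrac12\alpha\xi(1-\beta^{-2}).$$
For any plan with $m=1$, put $z=\ell\cdot X_1\le\xi$. By (7),
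$$\tfrac12\sum_\pm|X_1-D_\pm|^2-\beta^2t_1^2\ \ge\ z^2-2pz+r^2-\frac{\beta^2(2z-1)}{1-\alpha^2}.$$
The quadratic on the right vanishes at $z=\xi$. Its vertex is at $p+\xi\beta^2/(1+\alpha)$, which exceeds $\xi$ when $\beta\ge1+\alpha$. It is therefore nonnegative for $z\le\xi$, and (8) fails for one of $D_\pm$. No level above $b$ is attainable. $\square$

## V. Optimal Attacker Strategies

Now the Target and Defender have full information. The Attacker has $m$ messages and observes the Target's path. It also has a sensor that reports, at all times, the exact bearing of the Defender and its range with error at most $\Delta>0$.

For each message, a *law* determines the Attacker's path on $[0,t]$ from the Target's path on $[0,t]$ and the readings on $[0,t)$. A guarantee must hold for all motions of the team and all admissible readings.

For a launch bearing $n$, let $P=x\ell$ be the point where the ray $AT$ meets $\partial\Omega$. Thus $x$ is the positive root of
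$$(\beta^2-1)x^2+2r(\alpha\beta-\ell\cdot n)x-(1-\alpha^2)r^2=0. \tag{10}$$
With $e$ the normal at $P$, define
$$C(n)=\frac1{e\cdot\ell}.$$
By scaling, $C(n)$ does not depend on $r$. Moreover,
$$\max_nC(n)=\sec\theta=\frac{\beta}{\sqrt{\beta^2-1}} . \tag{11}$$
The upper bound is in Proposition 1. For equality, take a unit vector $g$ with $g\cdot\ell=1/\beta$. The equation $s=\beta R+\alpha|T-sg|$ has a root $s>R$. For $D=T-sg$ we have $T\in\partial\Omega$, and $\beta\ell-g$ makes angle $\theta$ with $\ell$.

### A. Attacker Has a Fixed Number of Messages

The lower bound rests on a conflict between scales. To do well against a Defender that barely arrives in time, the Attacker must stay close to a collision course. It then cannot cut the corner against a Defender that arrives somewhat earlier.

Fix $n$ and normalize $R=1$. Let $D_0=-r_0n$ be the launch point for which $T\in\partial\Omega$, and take $e,a,\kappa,\lambda$ at $P=T$. For $0<\varepsilon<1$, let $D_\varepsilon=(1-\varepsilon)D_0$. In *engagement $\varepsilon$* the Target flies with velocity $\alpha e$, and the Defender starts at $D_\varepsilon$ and uses $w=\Pi_n^\beta(u)$.

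**Proposition 5.** *For every $0<c<C(n)$ there are $\varepsilon_0,\eta\in(0,1)$ with the following property. If $\varepsilon_1\le\varepsilon_0$ and $0<\varepsilon_2\le\eta\varepsilon_1$, then no Attacker path achieves $J\le cJ^*$ in both engagement $\varepsilon_1$ and engagement $\varepsilon_2$.*

*Proof.* Implied constants depend only on $\alpha,\beta,n,c$. The set $\Omega$ of $D_\varepsilon$ is that of $D_0$ scaled by $1-\varepsilon$. Its boundary point $(1-\varepsilon)T$ has the same $e,a,\lambda$. By Proposition 3 and the smoothness of $\partial\Omega$,
$$\frac{\varepsilon}{C(n)}\le J^*(D_\varepsilon)\le\frac{\varepsilon}{C(n)}+O(\varepsilon^2). \tag{12}$$

Suppose that one path succeeds in both engagements. By (4), engagement $\varepsilon_i$ ends in an interception, at a time $t_i$. Let $Z(t)=T(t)-A(t)$, and let $q(u)=|\Pi_n^\beta(u)-u|\ge\beta-1$ be the Defender's closing speed. Then
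$$\int_{t_1}^{t_2}q(u)\,dt=(\varepsilon_1-\varepsilon_2)r_0, \tag{13}$$
so $0<t_2-t_1=O(\varepsilon_1)$.

Since $|u-a|^2\le2(1-a\cdot u)$, inequality (4) in engagement $\varepsilon_2$ gives
$$\frac\lambda2\int_0^{t_2}|u-a|^2dt\le|Z(t_2)|=O(\varepsilon_2).$$
By the Cauchy–Schwarz inequality,
$$\int_{t_1}^{t_2}|u-a|\,dt=O(\sqrt{\varepsilon_1\varepsilon_2}).$$
The function $q$ is Lipschitz on the unit disc because $\beta>1$, and $q(a)=\kappa r_0$ by (2). So (13) gives $\kappa(t_2-t_1)=\varepsilon_1+O(\sqrt{\varepsilon_1\varepsilon_2})$. Using $a-\alpha e=\kappa\ell$, we obtain
$$Z(t_1)=Z(t_2)+\int_{t_1}^{t_2}(u-\alpha e)\,dt=\varepsilon_1\ell+O(\sqrt{\varepsilon_1\varepsilon_2}).$$
Together with $|Z(t_1)|\le cJ^*(D_{\varepsilon_1})$ and (12), this yields
$$1-O(\sqrt\eta)\le c/C(n)+O(\varepsilon_0),$$
which is false for small $\eta$ and $\varepsilon_0$. $\square$

**Theorem 2.** *Let $0<\alpha<1<\beta$, let $m$ be finite, and let $\Delta>0$.*

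1. *For every bearing $n$ and every $c<C(n)$, no law guarantees $J\le cJ^*$ for all launch points with bearing $n$. Hence no law guarantees a factor below $\sec\theta$ for all launch points.*
2. *If (5) holds with $k=\ell$, then the law $u=\Pi_\ell^1(v)$, which uses neither messages nor the sensor, guarantees*
$$J\le\max\{R-x,0\}\le C(n)J^*,$$
*where $x$ is given by (10).*

*In particular, if $\beta\ge1+\alpha$, the best factor over all launch points is exactly $\beta/\sqrt{\beta^2-1}$, for every $m$ and $\Delta$.*

*Proof.* 1) Normalize $R=1$ and take $c>0$. We first show that all engagements with $\varepsilon r_0\le\Delta/2$ can produce the same observations. The Target's path and the Defender's bearing are the same in all of them.

Let $h=\Delta/(2\beta+2)$. On $[ih,(i+1)h)$, let the range reading be $r_0-\int_0^{ih}q(u)\,dt$. For each message, this defines the readings and the Attacker's path by induction on $i$, independently of $\varepsilon$. The true range is $(1-\varepsilon)r_0-\int_0^tq(u)\,dt'$. The error is thus at most $\varepsilon r_0+(\beta+1)h\le\Delta$.

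Now consider the $m+1$ engagements
$$\varepsilon=\eta^i\min\{\varepsilon_0,\Delta/(2r_0)\},\qquad i=0,\dots,m. \tag{14}$$
Two of them receive the same message and so have the same Attacker path. By Proposition 5, $J>cJ^*$ in one of these. The second claim follows from (11).

2) The distance to the Target decreases at rate at least $1-\alpha$, so the game ends. By Proposition 4 with $P'=\min\{x,R\}\ell$, no interception occurs while this distance exceeds $\max\{R-x,0\}$. By Proposition 3, $J^*\ge(R-x)\,e\cdot\ell$. $\square$

Randomization does not improve the factor in expectation, by Yao's averaging argument [11]. Extend (14) to $M$ engagements. Each deterministic law achieves $J\le cJ^*$ in at most $m$ of them. So any mixture of laws has expected ratio at least $c(1-m/M)$ in some engagement. Now let $M\to\infty$ and $c\to C(n)$.

Pure pursuit guarantees no finite factor, and neither does proportional navigation with a fixed initial heading. To see this, choose $n$ so that $a$ differs from the initial heading. The heading is continuous, so the integral in (4) stays bounded away from zero as $\varepsilon\to0$, while $J^*\to0$.

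### B. Attacker Has a Growing Number of Messages

The engagements (14) have small miss distances. In practice, differences below some lethal radius $\rho>0$ do not matter. We therefore ask how many messages are needed to guarantee, for all launch points,
$$J\le c\max\{J^*,\rho\}. \tag{15}$$

**Theorem 3.** *Let $\beta\ge1+\alpha$ and $\Lambda=\min\{R,\Delta\}/\rho$. If $c\ge\sec\theta$, then (15) can be guaranteed with $m=1$. If $1<c<\sec\theta$, the least sufficient $m$ is $\Theta(\log\Lambda)$ as $\Lambda\to\infty$, with constants depending only on $\alpha,\beta,c$. The lower bound holds for all $\beta>1$.*

*Proof.* The first claim follows from Theorem 2. Normalize $R=1$.

For the lower bound choose $n$ with $C(n)=\sec\theta$. If $J^*\ge\rho$ in all the engagements (14), then the proof of Theorem 2 contradicts (15). By (12) we must therefore have
$$\eta^m\min\{\varepsilon_0,\Delta/(2r_0)\}\cos\theta<\rho .$$
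Hence $m\ge\log\Lambda/\log(1/\eta)-O(1)$.

For the upper bound let $\Lambda\ge1$ and $\sigma=\max\{J^*,\rho\}$. Note that $\sigma\le R$, since $0\in\Omega$. It suffices for the Attacker to learn a point $P'\in\Omega$ with $|T-P'|\le c\sigma$. By Proposition 4 it can then reach distance $|T-P'|$ from the Target without being intercepted earlier. From there it holds a constant bearing on the Target, and the distance only decreases.

Let $P$ be a point of $\Omega$ nearest to $T$. Then $|T-P|=J^*$ and $|P|\le r/(\beta-1)$. Put $B=2/((\beta-1)(c-1))$.

If $\sigma\ge B\Delta$, one message tells the Attacker to use its first reading. This provides $n$ and a number $r'\ge0$ with $r-2\Delta\le r'\le r$. The Attacker can thus compute the set $(r'/r)\Omega\subset\Omega$. The point of this set nearest to $T$ is within $J^*+2\Delta/(\beta-1)\le c\sigma$ of $T$.

Otherwise $\rho\le\sigma\le\min\{R,B\Delta\}$. Let $h=(c-1)\sigma/2$. If $|P|\le h$, a second message selects $P'=0$.

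If $|P|>h$, consider the disc with center $P-hP/|P|$ and radius $h(\beta-1)/(\beta+1)$. At its center $F\le-(\beta-1)h$, and $F$ is $(\beta+1)$-Lipschitz. So the disc lies in $\Omega$. It also lies within $J^*+2h\le c\sigma$ of $T$.

For each integer $i\ge0$ with $2^i\rho\le\min\{R,B\Delta\}$, fix a square grid of spacing
$$2^i\rho\,\frac{(c-1)(\beta-1)}{2(\beta+1)},$$
and keep its points within $2^{i+1}c\rho$ of $T$. These $O(1+\log\Lambda)$ sets have $O(1)$ points each and do not depend on $D$. The set with $2^i\rho\le\sigma<2^{i+1}\rho$ meets the disc above, and the message names a point of the intersection. $\square$

## VI. Examples

*Example 1. The engagements of [1].* In all three examples of [1] we have $\ell\cdot n<0$, so part 2 of Theorem 2 applies. The table compares $J^*$, obtained from the results reported there, with the guarantee $R-x$ from the quadratic (10).

| Example in [1] | $\alpha$ | $1/\beta$ | $J^*$ | $R-x$ | Ratio | $C(n)$ |
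|---|---|---|---|---|---|---|
| 1 | 0.25 | 0.80 | 1.637 | 1.880 | 1.15 | 1.18 |
| 2 | 0.50 | 0.93 | 0.428 | 0.480 | 1.12 | 1.13 |
| 3 | 0.60 | 0.85 | 5.373 | 5.787 | 1.08 | 1.12 |

*Example 2. The worst launch bearing.* Let $\alpha=0.25$, $\beta=1.25$, and $T=(1,0)$. Taking $g=(0.8,0.6)$ gives $D_0\approx(-0.181,-0.886)$ and $e=(0.6,-0.8)$. On the ray through $D_0$, no law with finitely many messages and $\Delta>0$ guarantees a factor below $5/3$. Constant-bearing guidance guarantees $5/3$ for every launch point.

*Example 3. Messages to the Target.* For the same speeds, a Target with no message attains level $b_1\approx0.164$ and no more. One bit gives a level of at least $0.223$, and two bits give at least $0.243$. Full information gives $0.25$.

## VII. Conclusions

We have bounded what knowledge of a fast Defender's position is worth in the game of [1]. For the Target, $m$ messages leave a worst-case factor of $\sec(\theta/m)$ in the critical speed. For the Attacker, finitely many messages and an imperfect range sensor leave a factor of at least $\sec\theta$ in the miss distance. When $\beta\ge1+\alpha$, a law that ignores the Defender attains this factor.

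When $\beta<1+\alpha$, condition (5) excludes a cone of launch bearings behind the Attacker. Our lower bound still holds in that cone, but we have not determined the best factor there.
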